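# Neural Collapse from One-Sided Quasi-Interpolation in Deep Classifiers trained with the Square Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangamani, Xu, Banburski, Liao and Poggio derived Neural Collapse at critical points of the square loss with weight decay from an exact symmetry of the training errors. We replace that symmetry by an inequality, for plain ReLU networks of any depth $L\ge3$. Each sample may have its own error $\epsilon_n$, and its wrong-class outputs need only be at most $\theta\epsilon_n/(C-1)$, where $C$ is the number of classes and $\theta<1$. At every such local minimum with an inactive unit in the last hidden layer, the error-weighted mean squared tangent of the angle between a feature and its classifier is at most $11\theta^2/((1-\theta)^3(C-1))$. This bound needs no linear layer and does not depend on the data, depth, widths or weight decay. It extends to non-uniform confusion between classes and is sharp up to a constant as $\theta\to1$. For $\theta=0$, every hidden layer after the first collapses exactly onto orthogonal class directions. The original assumption is the endpoint $\theta=1$, which no critical point satisfies.

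## 1 Introduction

Deep classifiers trained with the square loss perform well [3] and display Neural Collapse (NC) [2, 4]: the last-layer features of each class concentrate at one point, and these points align with the classifier. A good fit does not explain this, because the outputs say nothing about the part of the features in the kernel of the last weight matrix. Can the training errors of a fully nonlinear network nevertheless certify that its features have collapsed?

Theorem 1 of Rangamani et al. [1] proposes such a certificate. It asserts NC at critical points where every sample has output $1-\epsilon$ on its own class and $\epsilon/(C-1)$ on every other class. There are three obstacles to using it. The hypothesis is a system of exact equalities. The proof infers equal features from equal outputs, and so leaves the kernel uncontrolled. Finally, for the bias-free networks considered there, the hypothesis is never satisfied (Proposition 1). We prove a version that overcomes all three, and we find where it breaks down.

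**Related Work** Symmetric quasi-interpolation is also assumed in [5, 6]. Jacot et al. [7] note that it does not hold exactly in practice and that a perturbation analysis is needed.

Much of the theory treats the features as free variables [11]. With ReLU layers on top of free features, collapse onto an orthogonal frame is globally optimal for two layers [12] or two classes [13], but not for many layers and classes [14].

For networks trained on data, the closest results are those of Jacot et al. [7] and Wu and Mondelli [8]. They obtain variability collapse near stationary points of small loss and show that training reaches such points. Both require the network to end in at least two linear layers. Súkeník et al. [9] treat global minimizers of residual networks and transformers with LayerNorm as the depth grows. Min et al. [10] prove collapse in direction under gradient flow, for two-layer networks on orthogonally separable data.

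Our main theorem needs no linear head, normalization, global optimality or model of the data. In exchange it assumes an inequality on the outputs and, unlike [7, 8, 10], does not describe the trajectory. We know of no earlier bound on within-class variability for this architecture that depends on the outputs alone.

**Our Contributions**

- We bound the deviation from Neural Collapse under a one-sided condition on the outputs, allowing unequal errors and unequal class sizes (Theorem 1).
- We show that if no output exceeds its target, then at any critical point all hidden layers after the first collapse in direction (Theorem 2).
- We construct networks that attain the bound of Theorem 1 within a factor of 66. For symmetric errors, the threshold for collapse is $1-\theta\asymp C^{-1/3}$ (Theorem 3).

**Outline** Section 2 derives the conditions satisfied by critical points. Section 3 states the three theorems and proves the first two, and Section 4 discusses their scope. The appendices contain the proof of Theorem 3, a bound for arbitrary residuals, and examples at every depth.

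## 2 Critical Points of Gradient Flow on the Square Loss

There are $m$ samples $x_n$ in $C\ge2$ nonempty classes, with one-hot labels $y_n=e_{c(n)}$. As in [1], the network and the loss are
$$f_W(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)\cdots),\qquad 
\mathcal L=\frac12\sum_n\|y_n-f_W(x_n)\|^2+\frac\lambda2\sum_l\|W_l\|_F^2,$$
where $\sigma$ is the ReLU and $\lambda>0$.

Write $A=W_L$ and $B=W_{L-1}$. Let $g_n$ be the input to the last hidden layer, which has $p$ units, and set
$$h_n=\sigma(Bg_n),\qquad f_n=Ah_n,\qquad r_n=y_n-f_n .$$
The vectors $g_n,h_n,f_n,r_n,y_n$ are the columns of $G,H,F,R,Y$. The classifier of class $c$ is the row $A^c$ of $A$. Unit $j$ has outgoing weights $a_j$, incoming weights $b_j$ and activation row $H_j$.

Inequalities between vectors or matrices are entrywise, and $z^\pm=\max(\pm z,0)$. The unsubscripted matrix norm is the operator norm, and $J=\mathbf 1\mathbf 1^\top$. **We assume $G\ge0$.** This is automatic for $L\ge3$, and it holds for $L=2$ when the inputs are nonnegative.

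A *critical point* is a point at which every one-sided directional derivative of $\mathcal L$ is nonnegative. This includes all points where the gradient exists and vanishes, and all local minima.

**Role of Weight Decay** Weight decay ties the weights to the residuals.

**Lemma 1** *At a critical point, $\|a_j\|=\|b_j\|$ for every $j$, and*
$$\lambda A=RH^\top,\qquad\text{hence}\qquad \lambda AA^\top=RF^\top, \tag{1}$$
$$\lambda B\le (A^\top R)^+\,G^\top. \tag{2}$$

**Proof** The loss is smooth in $A$, which gives (1). Moving $(a_j,b_j)$ in the directions $\pm(a_j,-b_j)$ leaves $F$ unchanged to first order, so $\|a_j\|=\|b_j\|$.

Since $G\ge0$, decreasing $B_{jk}$ by a small $t>0$ decreases $H_{jn}$ by $tG_{kn}$ if $H_{jn}>0$, and leaves it at zero otherwise. Criticality gives $\lambda B_{jk}\le\sum_{n:H_{jn}>0}\langle a_j,r_n\rangle G_{kn}$, which implies (2). ∎

**Role of Inactive Units** Define
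$$\Lambda=\frac1\lambda\max_{\|w\|=1}\|R\,\sigma(G^\top w)\|,$$
and call a critical point *neuron-stable* if $\Lambda\le1$. This means that adding a small unit cannot lower the loss. The condition and the next lemma are standard in the convex analysis of homogeneous networks [16, 17]. We include the proof for completeness.

**Lemma 2** *A local minimum is neuron-stable if some unit of the last hidden layer is inactive on all samples. If $p>mC$, every critical point is either neuron-stable or joined to a point of lower loss by a path of nonincreasing loss.*

**Proof** An inactive unit has $a_j=b_j=0$ by Lemma 1. Setting $(a_j,b_j)=t(a,w)$, for suitable unit vectors $a$ and $w$, changes the loss by
$$-\lambda(\Lambda-1)t^2+O(t^4). \tag{3}$$
This proves the first claim.

If $p>mC$, there is a relation $\sum_j\tau_ja_jH_j=0$ with $\min_j\tau_j=-1$. For $0\le t\le1$, multiply $a_j$ and $b_j$ by $\sqrt{1+t\tau_j}$. This preserves $R$ and $G$. By Lemma 1 the penalty changes by $t\sum_j\tau_j\langle R,a_jH_j\rangle=0$. At $t=1$ one unit has zero weights, and (3) applies. ∎

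## 3 Neural Collapse

Let $\mu_c$ be the class means of the features, and let $\Sigma_W,\Sigma_B$ be the within-class and between-class covariances. Neural Collapse [2] consists of four properties:

- NC1: $\Sigma_W$ vanishes.
- NC2: the centered means form a simplex equiangular tight frame (ETF).
- NC3: the classifiers align with the means.
- NC4: the network selects the nearest class mean.

Without biases, the natural uncentered geometry is an orthogonal frame [10, 12]. It becomes a simplex ETF after centering when its vectors have equal length.

We first place the hypothesis of [1] in a one-parameter family, in which it is the case $\theta=1$.

**Assumption 1 (Symmetric quasi-interpolation at level $\theta$)** For some $\epsilon>0$, every sample $n$ of every class $c$ has $f_n^{(c)}=1-\epsilon$ and $f_n^{(c')}=\theta\epsilon/(C-1)$ for $c'\ne c$.

**Proposition 1** *If a critical point satisfies Assumption 1, then $0\le\theta<1$.*

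**Proof** If $\theta\ge1$, then $\mathbf 1^\top r_n=\epsilon(1-\theta)\le0$. Since $H\ge0$, equation (1) gives $\mathbf 1^\top A\le0$, and so $\mathbf 1^\top f_n\le0$. But $\mathbf 1^\top f_n=1-\mathbf 1^\top r_n\ge1$.

If $\theta<0$, then $R\ge0$, so $A\ge0$ and $F\ge0$. But the wrong-class outputs are negative. ∎

Our hypothesis covers the whole feasible range of $\theta$ and drops the symmetry.

**Assumption 2 (One-sided quasi-interpolation)** There is a symmetric $C\times C$ matrix $\Theta\ge0$, with zero diagonal and $\theta:=\|\Theta\|<1$, such that every sample $n$ of every class $c$ satisfies
$$f_n^{(c)}=1-\epsilon_n\ \text{ with }\ 0<\epsilon_n\le\tfrac12,\qquad f_n^{(c')}\le\Theta_{c'c}\,\epsilon_n\ \text{ for }c'\ne c .$$

Assumption 1 with $0\le\theta<1$ and $\epsilon\le\frac12$ is a special case, with the *uniform* matrix $\Theta=\frac{\theta}{C-1}(J-I)$.

Let $\alpha_n$ be the angle between $h_n$ and $A^{c(n)}$. It is acute under Assumption 2. Define
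$$\Omega_c=\sum_{n:\,c(n)=c}\epsilon_n(1-\epsilon_n),\qquad 
\pi_n=\frac{\epsilon_n(1-\epsilon_n)}{C\,\Omega_{c(n)}},\qquad 
\mathcal E=\sum_n\pi_n\tan^2\alpha_n .$$
The weights $\pi_n$ give each class mass $1/C$. The error $\mathcal E$ vanishes exactly when every feature lies on the ray of its classifier. It therefore measures NC3 together with NC1 in direction, including the variability in the kernel of $A$.

**Theorem 1** *Consider a critical point that satisfies Assumption 2, and put*
$$\zeta=\frac{11\,\|\Theta\|_F^2}{(1-\theta)^3\,C}.$$
*Then $1+\mathcal E\le\Lambda^2(1+\zeta)$. If the point is neuron-stable, then:*

1. *The features collapse onto the classifier directions: $\mathcal E\le\zeta$.*
2. *The classifiers are nearly orthogonal:*
$$\Big(\frac1{C^2}\sum_{c\ne c'}\cos^2\angle(A^c,A^{c'})\Big)^{1/2}\le4\zeta+3\sqrt{\zeta/C}.$$
3. *The errors determine the classifier norms: the ratios $\chi_c=\Omega_c/(\lambda\|A^c\|^2)$ satisfy $\chi_c\ge1$ and $\frac1C\sum_c\chi_c\le1+\zeta$.*

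*For uniform $\Theta$, we have $\zeta=11\theta^2/((1-\theta)^3(C-1))$.*

**Proof** We change output coordinates so that the residuals become nonnegative. The last hidden layer is then bounded above by a linear map, which bounds the energy of the features. Stability shows that almost all of this energy is needed along the classifiers.

*Step 1: change of coordinates.* Put
$$\delta=1-\theta,\qquad D=I-\Theta,\qquad K=D^{-1}(I+\Theta),\qquad \Phi=K(I+\Theta^2).$$
These matrices are symmetric and commute. Since $D^{-1}=\sum_{k\ge0}\Theta^k$, each of $D^{-1},K,\Phi$ is entrywise at least $I$.

For $n$ in class $c$, Assumption 2 gives $r_n\ge\epsilon_nDe_c$. Because $\epsilon_n\le1-\epsilon_n$, it also gives $f_n\le(1-\epsilon_n)(I+\Theta)e_c$. Define $\tilde R=D^{-1}R$, $\tilde A=D^{-1}A$ and $T=\tilde RG^\top/\lambda$. Using (1),
$$\tilde r_n\ge\epsilon_ne_c,\qquad \tilde A=\tilde RH^\top/\lambda\ge0,\qquad T\ge0,\qquad 0\le\tilde Ah_n\le(1-\epsilon_n)Ke_c. \tag{4}$$

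*Step 2: energy of the features.* We have $D^2\le I+\Theta^2$, so
$$A^\top R=\tilde A^\top D^2\tilde R\le\tilde A^\top(I+\Theta^2)\tilde R.$$
The right side is nonnegative, so it also bounds $(A^\top R)^+$. By (2), $B\le\tilde A^\top(I+\Theta^2)T$. The identity $\sigma(z)^2=z\sigma(z)$ and (4) now give
$$\|h_n\|^2=\langle h_n,Bg_n\rangle\le\langle\tilde Ah_n,(I+\Theta^2)Tg_n\rangle\le(1-\epsilon_n)\,e_c^\top\Phi Tg_n .$$
Multiply by $\epsilon_n/(\lambda(1-\epsilon_n))$, use $\epsilon_ne_c\le\tilde r_n$, and sum over $n$:
$$\frac1\lambda\sum_n\frac{\epsilon_n}{1-\epsilon_n}\|h_n\|^2\le\frac1\lambda\sum_n\tilde r_n^\top\Phi Tg_n=\operatorname{tr}(\Phi TT^\top). \tag{5}$$
The left side is positive, so $T\neq0$.

*Step 3: constraints on $T$.* For $w\ge0$ we have $R\sigma(G^\top w)=\lambda DTw$, and therefore
$$\|DTw\|\le\Lambda\|w\|\qquad(w\ge0). \tag{6}$$
A nonnegative matrix attains its operator norm on a nonnegative vector, and the eigenvalues of $D$ are at least $\delta$. Hence $\|T\|\le\Lambda/\delta$, and in particular $\Lambda>0$. We can also apply (6) to each $w=T^\top e_c$ and sum the squares. For $\Gamma=TT^\top/\Lambda^2$, these two bounds read
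$$\|\Gamma\|\le\delta^{-2},\qquad \|D\Gamma\|_F^2\le\operatorname{tr}\Gamma. \tag{7}$$

*Step 4: the trace bound.* Split $\Phi=I+2\Theta+\Psi$, where $\Psi=\Theta^2(3I+\Theta)D^{-1}$ is positive semidefinite. The first bound in (7) gives
$$\operatorname{tr}(\Psi\Gamma)\le\delta^{-2}\operatorname{tr}\Psi\le(4-\delta)\,\delta^{-3}\|\Theta\|_F^2 .$$
The second gives
$$\operatorname{tr}((I+2\Theta)\Gamma)=2\langle K,D\Gamma\rangle-\operatorname{tr}\Gamma\le2\langle K,D\Gamma\rangle-\|D\Gamma\|_F^2\le\|K\|_F^2 .$$
The eigenvalues $t_i$ of $\Theta$ are at most $\theta$ and sum to zero. Thus
$$\|K\|_F^2=\sum_i\frac{(1+t_i)^2}{(1-t_i)^2}=\sum_i\Big(1+4t_i+\frac{4t_i^2(2-t_i)}{(1-t_i)^2}\Big)\le C+\frac{4(1+\delta)}{\delta^2}\|\Theta\|_F^2 .$$
Since $4+3\delta+4\delta^2\le11$, adding the two estimates gives $\operatorname{tr}(\Phi\Gamma)\le C(1+\zeta)$. With (5),
$$\frac1{C\lambda}\sum_n\frac{\epsilon_n}{1-\epsilon_n}\|h_n\|^2\le\Lambda^2(1+\zeta). \tag{8}$$

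*Step 5: angles and norms.* By (1),
$$\lambda\|A^c\|^2=\Omega_c-\sum_{n:\,c(n)\ne c}\big(f_n^{(c)}\big)^2,$$
so $\chi_c\ge1$. Let $u_c=A^c/\|A^c\|$. For $n$ in class $c$ we have $\langle A^c,h_n\rangle=1-\epsilon_n$, so
$$\|A^c\|\,h_n=(1-\epsilon_n)(u_c+v_n),\qquad v_n\perp u_c,\qquad\|v_n\|=\tan\alpha_n. \tag{9}$$
The left side of (8) therefore equals
$$\sum_n\pi_n\,\chi_{c(n)}(1+\tan^2\alpha_n)\ \ge\ \frac1C\sum_c\chi_c+\mathcal E .$$
This proves $1+\mathcal E\le\Lambda^2(1+\zeta)$, and parts 1 and 3.

*Step 6: orthogonality.* Let $n$ be in class $c$. By (4), $f_n=D\tilde Ah_n\ge-(1-\epsilon_n)\Theta Ke_c$. Together with Assumption 2 and $K\ge I$, this gives
$$|f_n^{(c')}|\le(1-\epsilon_n)(\Theta K)_{c'c}\qquad(c'\neq c).$$
Choose in each class a sample with the smallest angle, and let $V$ have the corresponding $v_n$ as columns. Part 1 gives $\|V\|_F^2\le C\zeta$. Let $U=[u_1,\dots,u_C]$ and $x=\|U^\top U-I\|_F$, so that $\|U\|^2\le1+x$.

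If $c\neq c'$ and $\|A^c\|\le\|A^{c'}\|$, pairing (9) with $u_{c'}$ gives
$$|\langle u_{c'},u_c\rangle|\le(\Theta K)_{c'c}+|(U^\top V)_{c'c}|.$$
This applies to at least one ordering of every pair of classes. Hence $x/\sqrt2\le\|\Theta K\|_F+\|U\|\|V\|_F$.

Finally, $\|\Theta K\|_F^2\le4\delta^{-2}\|\Theta\|_F^2\le\frac4{11}C\zeta$. We obtain $x^2\le(6+4x)C\zeta$, so $x\le4C\zeta+\sqrt{6C\zeta}$. This proves part 2. ∎

The weights $\pi_n$ can be removed when the errors are comparable. Suppose that within each class the numbers $\epsilon_n(1-\epsilon_n)$ differ by a factor of at most $k$. Let $\operatorname{Var}_c$ denote the ordinary mean squared deviation within class $c$. Part 1, equation (9) and $\|A^c\|\|\mu_c\|\ge\frac12$ give
$$\frac1C\sum_c\frac{\operatorname{Var}_c(h)}{\|\mu_c\|^2}\le4k\zeta+\frac4C\sum_c\operatorname{Var}_c(\epsilon).$$

For symmetric errors we obtain a direct replacement for Theorem 1 of [1].

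**Corollary 1** *Suppose there are $N$ samples per class, and a critical point satisfies Assumption 1 with $\epsilon\le\frac12$. Then NC2 and NC4 hold exactly, and the centered classifiers are proportional to the centered means. If the point is neuron-stable and $C\ge3$, then*
$$\frac{\operatorname{tr}\Sigma_W}{\operatorname{tr}\Sigma_B}\le\frac{50\,\theta^2}{(1-\theta)^3(C-1)}.$$

**Proof** By Proposition 1, Assumption 2 holds with uniform $\Theta$. The exact statements follow the last-layer calculation of [1]. Put $M=[\mu_1,\dots,\mu_C]$, $\gamma=\epsilon N/\lambda$, $\kappa=\theta/(C-1)$ and $P=I-J/C$. Then $D=(1+\kappa)I-\kappa J$.

Equation (1) gives $A=\gamma DM^\top$, and Assumption 1 gives $AM=I-\epsilon D$. Therefore
$$\gamma M^\top M=D^{-1}-\epsilon I,\qquad \gamma PM^\top MP=\Big(\frac1{1+\kappa}-\epsilon\Big)P,\qquad PA=\gamma(1+\kappa)PM^\top .$$
The second identity is NC2, since its coefficient is positive. The third is the claimed proportionality. The means have equal norms, and $A^c-\gamma(1+\kappa)\mu_c$ does not depend on $c$. This gives NC4.

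By (8), the average of $\gamma\|h_n\|^2$ is at most $(1-\epsilon)(1+\zeta)$, while $\gamma\|\mu_c\|^2\ge1-\epsilon$. So $\gamma\operatorname{tr}\Sigma_W\le(1-\epsilon)\zeta$. Also $\gamma\operatorname{tr}\Sigma_B=\frac{C-1}C(\frac1{1+\kappa}-\epsilon)$. The ratio is at most $\frac C{C-1}\cdot\frac{1+\kappa}{1-\kappa}\,\zeta\le\frac92\zeta$. ∎

When no output exceeds its target, stability is not needed and the collapse extends to the earlier layers. Let $h_l(x)$ be the output of hidden layer $l$.

**Theorem 2** *Let $L\ge3$. Consider a critical point at which $f_n\le y_n$ for all $n$ and no classifier is zero. Put $S=\operatorname{diag}(\|A^c\|)$ and $U_L=I$. Then all wrong-class outputs on the training set vanish. Moreover, there are nonnegative matrices $U_1,\dots,U_{L-1}$, each with $C$ orthonormal columns, such that for every input $x$*
$$W_l=U_lSU_{l-1}^\top\quad(2\le l\le L),\qquad h_l(x)=U_lS^{\,l-L}f_W(x)\quad(2\le l\le L-1).$$
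*In particular, in each hidden layer after the first, the classes lie on mutually orthogonal rays.*

**Proof** We first show by downward induction that $W_l\ge0$ for $l\ge2$. Since $R\ge0$, equation (1) gives $W_L\ge0$. Suppose $W_{l+1},\dots,W_L\ge0$. Because $h_{l-1}\ge0$, increasing an entry of $W_l$ cannot decrease any output. The derivative of the data term in that direction is $-\langle R,\dot F\rangle\le0$. By criticality the derivative of the penalty is nonnegative, so the entry is nonnegative.

Fix $W_1$. On the orthant $\{W_l\ge0,\ l\ge2\}$, the layers after the first act linearly. The gradient in $W_l$ of the loss of this linear network is $\lambda W_l-Z_l$, where
$$Z_l=(W_L\cdots W_{l+1})^\top\sum_nr_n\,h_{l-1}(x_n)^\top\ge0 .$$
Criticality within the orthant gives $\lambda W_l\ge Z_l$, with equality at the positive entries of $W_l$. Equality also holds at the zero entries, because $Z_l\ge0$. Since $W_{l+1}^\top Z_{l+1}=Z_lW_l^\top$, we obtain
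$$W_{l+1}^\top W_{l+1}=W_lW_l^\top\qquad(2\le l\le L-1). \tag{10}$$

Next, $F=AH\ge0$ and $F\le Y$, so the wrong-class outputs vanish. Thus $RF^\top$ is diagonal, and (1) gives $W_L=SU_{L-1}^\top$ with $U_{L-1}\ge0$ having orthonormal columns.

Suppose $W_{l+1}=U_{l+1}SU_l^\top$ with $l\ge2$. Then (10) gives $W_lW_l^\top=U_lS^2U_l^\top$. Hence $U_{l-1}:=W_l^\top U_lS^{-1}$ is nonnegative, has orthonormal columns, and satisfies $W_l=U_lSU_{l-1}^\top$.

Finally, for $l\ge2$ the vector $h_l(x)=W_lh_{l-1}(x)$ lies in the range of $U_l$, and $f_W(x)=S^{L-l}U_l^\top h_l(x)$. ∎

Identity (10) is the balancedness of linear networks [18], and its use to prove collapse is taken from [7]. Here linearity is a conclusion, forced by the signs of the residuals. Nonnegative preactivations at collapsed solutions were observed numerically in [15].

**Corollary 2** *At a critical point with $L\ge3$, the following are equivalent.*

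1. *In the last hidden layer, the classes collapse to nonzero, mutually orthogonal points.*
2. *The outputs are constant on each class, positive on the correct class, and at most their targets.*
3. *Property 1 holds in every hidden layer after the first.*

**Proof** Under property 1, equation (1) has the unique solution $A^c=N_c\mu_c/(N_c\|\mu_c\|^2+\lambda)$, where $N_c$ is the class size. This gives property 2. Theorem 2 then gives property 3, which contains property 1. ∎

The factor $(1-\theta)^{-3}$ in Theorem 1 is unavoidable, and so is the stability hypothesis. Appendix A proves the following.

**Theorem 3** *Let $\lambda>0$ and $L\in\{2,3\}$, and let $q\ge2$ and $C\ge4q$ be integers. There are a balanced dataset and a critical point with $G\ge0$ that satisfies Assumption 1, with $\epsilon\le\frac14$ and $\frac1q\le1-\theta\le\frac2q$, such that*
$$\tan\alpha_n\ge1\ \text{ for all }n,\qquad \operatorname{tr}\Sigma_W\ge\operatorname{tr}\Sigma_B .$$
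*If $C\le3q^3/16$, this point is neuron-stable, and for $L=2$ it is a global minimizer.*

*Moreover, for every $q\ge5$ and every $C\ge3q^3/16$, there is a two-layer neuron-stable global minimizer, on nonnegative inputs, that satisfies Assumption 2 with $\frac1q\le1-\theta\le\frac2q$ and $\mathcal E\ge\zeta/66$.*

Thus symmetric quasi-interpolation forces NC1 at neuron-stable points when $(1-\theta)^3C\to\infty$, and it need not do so when this quantity stays bounded. Fixing $q$ and letting $C\to\infty$ gives critical points with $\zeta\to0$ and $\mathcal E\ge1$, so stability cannot be dropped.

**Other settings** The proof of Theorem 1 uses only (1), (2) and $G\ge0$. It therefore applies to two fully connected layers on top of any backbone with nonnegative outputs, including convolutional, residual and normalized backbones. It also applies at zeros of the backpropagated gradient for any choice of $\sigma'(0)\in[0,1]$, since (1) and (2) hold there. Appendix B gives a different bound that makes no assumption on the outputs.

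An unregularized output bias makes the original case $\theta=1$ feasible, but NC1 can then fail at a global minimizer (Appendix A.4).

**Predictions** The results have three consequences that can be tested.

- At neuron-stable points satisfying Assumption 2 with uniform $\Theta$ and fixed $\theta<1$, the error $\mathcal E$ is $O(1/C)$, whatever the inputs and labels.
- A critical point that satisfies Assumption 2, has an inactive unit in the last hidden layer and has $\mathcal E>\zeta$ is a saddle. The loss decreases as in (3), with $\Lambda^2\ge(1+\mathcal E)/(1+\zeta)$.
- For $L\ge3$, a critical point with nonzero, non-orthogonal classifiers must overshoot some target.

## 4 Discussion

At neuron-stable points, collapse can be certified without symmetry of the errors. It is enough that the wrong-class outputs of each sample are dominated by its deficit on the correct class, and are either small or spread over many classes. The ReLU of the preceding layer supplies the positivity that turns this into a bound on the features. The assumption of [1] lies exactly where the domination ends, and Theorem 3 shows that collapse can already fail at a distance of order $C^{-1/3}$ from it.

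**Limitations** Like the theorem of [1], our results are conditional on the outputs. Appendix C shows that the hypotheses are met at every depth on an open set of datasets. We do not prove that training reaches such points, and we report no experiments. Theorem 1 requires every sample to fall short of its correct-class target, and it is informative only when $\|\Theta\|_F^2\ll(1-\theta)^3C$. Sharpness is proved for $\theta$ near 1 and depths two and three. For $\Theta\ne0$ we control only the last hidden layer.

## A Proof of Theorem 3

### A.1 Construction

We begin with $L=2$. Attach an independent uniform sign $\gamma_Q$ to each $q$-element set $Q$ of classes. The input space consists of the functions of these signs, with inner product $\mathbb E[ww']$. Its Euclidean coordinates are the function values times a fixed positive constant.

Each class lies in $k=\binom{C-1}{q-1}$ sets. Class $c$ has $N=2^k$ samples, one for each sign vector $s=(s_Q)_{Q\ni c}$. They are the Riesz products
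$$g_{c,s}=\xi\prod_{Q\ni c}(1+s_Q\gamma_Q)\ \ge0 .$$
Then $\langle w,g_{c,s}\rangle=\xi\,w_c(s)$, where $w_c$ is the conditional expectation of $w$ given $(\gamma_Q)_{Q\ni c}$.

Let $P=I-J/C$, let $\mathbf 1_Q$ be the indicator vector of $Q$, and set
$$D_0=P+\frac{J}{qC},\qquad \beta^2=\|D_0\mathbf 1_Q\|^2=q-\frac{q^2-1}{C}\ge\frac{3q}4,\qquad \xi=\frac{2C\lambda}{qN\beta}.$$
For each $Q$, use two units with $b=\pm\rho\gamma_Q$ and $a=\rho D_0\mathbf 1_Q/\beta$. On sample $(c,s)$, such a unit outputs $\rho\xi$ if $c\in Q$ and $s_Q$ matches its sign. Otherwise it outputs zero. The network output is therefore $\frac{\rho^2\xi}{\beta}D_0\sum_Q\mathbf 1_Q\mathbf 1_Q^\top e_c$.

Counting the sets that contain one or two given classes gives
$$\sum_Q\mathbf 1_Q\mathbf 1_Q^\top=k\Big(\frac{C-q}{C-1}P+\frac qCJ\Big),\qquad D_0\sum_Q\mathbf 1_Q\mathbf 1_Q^\top=\frac{kC}{C-1}\Big(I-\frac qCD_0\Big).$$
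Choose $\rho>0$ so that the output is $(I-\frac qCD_0)e_c$. Then $R=\frac qCD_0Y$. Let $d=1-\frac{q-1}{qC}\in[\frac12,1]$ be the diagonal entry of $D_0$. Assumption 1 holds with $\epsilon=qd/C$ and $1-\theta=1/(qd)$.

Each unit that responds to a class responds to half of its samples, so $\|h_n\|^2=2\|\mu_c\|^2$. This gives $\operatorname{tr}\Sigma_W=\|\mu_c\|^2\ge\operatorname{tr}\Sigma_B$. Since $\langle A^c,h_n\rangle=\langle A^c,\mu_c\rangle$, it also gives $\cos^2\alpha_n\le\frac12$.

Finally, writing $\nu_c(w)=\mathbb E\,\sigma(w_c)$, we have
$$R\,\sigma(G^\top w)=\frac{2\lambda}{\beta}D_0\,\nu(w). \tag{11}$$
As $\nu(\pm\gamma_Q)=\frac12\mathbf 1_Q$, equation (1) holds.

### A.2 Criticality

For a unit $j$ attached to $Q$ and a sample $n$ of class $c$,
$$\langle a_j,r_n\rangle=\frac{2\lambda\rho}{N\xi\beta^2}\,(D_0^2\mathbf 1_Q)_c .$$
The entries of $D_0^2\mathbf 1_Q$ equal $\beta^2/q$ on $Q$. Off $Q$ they are equal and negative, with sum $1/q-\beta^2$. The preactivation vanishes exactly when $c\notin Q$.

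Run backpropagation with $\sigma'(0)=s_*:=\frac12(1-\frac1{q\beta^2})^{-1}\in[0,1]$. In the negative gradient of the data term with respect to $b_j$, the active samples contribute $\lambda\rho(1\pm\gamma_Q)$. The samples with $c\notin Q$ contribute $-\lambda\rho$. The sum is $\lambda b_j$, so the backpropagated gradient of $\mathcal L$ vanishes.

The true directional derivative exceeds the backpropagated one by
$$-\sum\langle a_j,r_n\rangle\big(\sigma(\dot z_{jn})-s_*\dot z_{jn}\big)\ge0, \tag{12}$$
where the sum runs over the zero preactivations $z_{jn}$. The point is therefore critical.

For $L=3$, we realize $G$ as the output of a first layer. The function $g_n$ takes the values $0$ and $2^k\xi$. Hence $z_n=(g_n-\xi/2)/(1-2^{-k-1})$ has no zero entry and satisfies $\sigma(z_n)=g_n$. Let $Z$ have columns $z_n$.

The signal backpropagated to $g_{c,s}$ is a fixed positive multiple of $\sum_{Q\ni c}s_Q\gamma_Q$, because the two units of each $Q\not\ni c$ cancel. This sum equals $k$ on the support of $g_{c,s}$. The signal backpropagated to $Z$ is thus $\tau G$ for some $\tau>0$.

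In the Walsh basis, which consists of the products of the $\gamma_Q$, the operator $GG^\top$ is diagonal. Since $\mathbb Eg_n=\xi$, the matrix $Z$ is obtained from $G$ by an operator that is positive and diagonal in the same basis. So $ZG^\top$ is symmetric and positive semidefinite, with the same range as $Z$.

Put $W_1=(\tau ZG^\top/\lambda)^{1/2}$, and take the inputs to be the columns of $X=W_1^\dagger Z$. Then $W_1X=Z$ and $\tau GX^\top=\lambda W_1$. The backpropagated gradient vanishes in all three layers, and (12) again gives criticality.

### A.3 Stability

Let $C\le3q^3/16$. By (11), we must show that $\|D_0\nu(w)\|^2\le\frac{\beta^2}4\|w\|^2$ for all $w$.

Put $t=\mathbb Ew$, $v=\operatorname{Var}w$ and $v_c=\operatorname{Var}w_c\le v$. A nonconstant Walsh function survives the conditioning only for classes that lie in all of its sets, and there are at most $q$ such classes. Hence $\sum_cv_c\le qv$.

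Write $\nu(w)=t^+\mathbf 1+u$. Then $u_c=\frac12(\mathbb E|w_c|-|t|)\ge0$. The bound $(\mathbb E|w_c|)^2\le t^2+v_c$ gives $u_c^2+|t|u_c\le v_c/4$. With $x=\|u\|^2$ and $y=\mathbf 1^\top u$, it follows that
$$x+|t|y\le\frac{qv}4,\qquad x\le\frac{\sqrt v}2\,y .$$
If $v>0$, the second inequality gives
$$\|D_0u\|^2=x-\frac{1-q^{-2}}C\,y^2\le\varphi(x):=x-\frac{4(1-q^{-2})}{Cv}\,x^2 .$$
On $[0,qv/4]$ we have $\varphi'\ge1-2q/C\ge\frac12$, and $\varphi(qv/4)=\beta^2v/4$. So $\|D_0u\|^2\le\beta^2v/4-|t|y/2$. This also holds when $v=0$, since then $u=0$.

Now $D_0\mathbf 1=\mathbf 1/q$, $2/q^2\le\frac12$ and $C/q^2\le3q/16\le\beta^2/4$. Therefore
$$\|D_0\nu(w)\|^2=\|D_0u\|^2+\frac{2t^+y+C(t^+)^2}{q^2}\le\frac{\beta^2}4(v+t^2)=\frac{\beta^2}4\|w\|^2 .$$

For $L=2$, global optimality follows by the usual duality argument [16, 17]. Take any two-layer network, with outputs $F'$. Convexity gives
$$\tfrac12\|Y-F'\|_F^2\ge\tfrac12\|R\|_F^2+\langle R,F\rangle-\langle R,F'\rangle. \tag{13}$$
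Since $\Lambda\le1$, the term $\langle R,F'\rangle$ is at most the weight penalty of that network. By (1) and $\|a_j\|=\|b_j\|$, the term $\langle R,F\rangle$ equals the weight penalty of ours.

### A.4 More classes, and an output bias

For $q\ge5$, apply the two-layer construction with $C_0=\lfloor3q^3/16\rfloor$ classes. Then $C_0\ge4q$ and $C_0-1\ge q^3/6$. Hence $\zeta\le66$, while $\mathcal E\ge1$.

Add $C-C_0$ further classes. Each has one sample, equal to $2\lambda$ times a new coordinate vector $e$, and one unit with $b=e/(2\sqrt\lambda)$ and $a=e_c/(2\sqrt\lambda)$. Such a sample has $\epsilon_n=\frac12$ and $\alpha_n=0$. Pad $\Theta$ with zeros.

The blocks have orthogonal inputs and outputs, so (1) and $\Lambda\le1$ persist, and with them global optimality. Both $\mathcal E$ and $\zeta$ are multiplied by $C_0/C$. This completes the proof of Theorem 3. ∎

For the claim about an unregularized output bias, take $C=2$, $L=2$ and $\lambda<1/\sqrt2$, and give class $c$ the inputs $\pm e_c$. Use the bias $\frac12\mathbf 1$ and four units with $b=\pm\rho e_c$ and $a=\rho(e_c-e_{c'})/\sqrt2$, where $c'$ is the other class and $\rho^2=1/\sqrt2-\lambda$.

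Assumption 1 holds with $\theta=1$ and $\epsilon=\lambda/\sqrt2$. Equation (1) holds, $R\mathbf 1=0$, and $\|R\sigma(X^\top w)\|=\lambda\big||w_1|-|w_2|\big|\le\lambda\|w\|$. So (13) shows that this is a global minimizer. Its four feature vectors are nonzero and mutually orthogonal, so NC1 fails.

## B A bound for arbitrary residuals

With two balanced linear layers at the end, one has $H=A^\dagger F$, so the features collapse whenever the outputs do [7]. For a ReLU layer, the defect in this identity is controlled by the negative correlations between residuals.

**Proposition 2** *At every neuron-stable critical point,*
$$\|H-A^\dagger F\|_F\le\frac{5\,\|G\|^2\,\|(R^\top R)^-\|}{\lambda^2}\,\|H\|_F .$$

**Proof** Fix a unit $j$. Put $b=b_j$ and $u=R^\top a_j/\lambda=R^\top RH_j^\top/\lambda^2$, and define
$$\psi(w)=\langle u,\sigma(G^\top w)\rangle-\tfrac12\|w\|^2.$$
Stability gives $\psi\le\frac12\|a_j\|^2$, and Lemma 1 gives equality at $b$.

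Let $v=Gu^+$ and $v'=Gu^-$, both nonnegative. From $G^\top b\le\sigma(G^\top b)\le G^\top b^+$ we get
$$0\le\psi(b)-\psi(v)\le-\tfrac12\big(\|b^+-v\|^2+\|b^-\|^2\big)+\langle v',v-b\rangle\le-\tfrac14\|b-v\|^2+\|v'\|\,\|b-v\|.$$
Thus $\|b-v\|\le4\|v'\|$, and
$$\|H_j^\top-G^\top Gu\|\le\|\sigma(G^\top b)-\sigma(G^\top v)\|+\|G^\top v'\|\le5\|G\|^2\|u^-\|.$$
Also $u^-\le(R^\top R)^-H_j^\top/\lambda^2$. Summing the squares over $j$ bounds $\|H-A^\top RG^\top G/\lambda\|_F$ by the right side of the claim. The subtracted matrix has its columns in the range of $A^\top$, and $A^\dagger F=A^\dagger AH$ is the orthogonal projection of $H$ onto that range. ∎

## C Examples at every depth

Let $X_c$ be the matrix of inputs of class $c$. Suppose that each $X_c^\top X_c$ is invertible with $(X_c^\top X_c)^{-1}\mathbf 1>0$. This says that every sample is a support vector of its class, as in [19]. Suppose also that inputs of different classes have nonpositive inner products. These conditions hold for orthonormal inputs with arbitrary labels, and on a nonempty open set of datasets near them.

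**Proposition 3** *For such data, every $L\ge3$, all widths at least $C$ and all sufficiently small $\lambda$, there is a neuron-stable critical point that satisfies Assumption 2 with $\Theta=0$.*

**Proof** Let $w_c=X_c(X_c^\top X_c+\tau_cI)^{-1}\mathbf 1$. For small $\tau_c>0$, the errors $\epsilon_n=1-\langle w_c,x_n\rangle$ on class $c$ lie in $(0,\frac12]$ and satisfy $\sum_{c(n)=c}\epsilon_nx_n=\tau_cw_c$. In particular, $w_c$ has nonpositive inner product with every input of another class.

Put $s_c=\|w_c\|^{1/L}$. By continuity, for small $\lambda$ we can choose $\tau_c$ so that $\lambda=\tau_cs_c^{2L-2}$. Then $\Omega_c=\tau_c\|w_c\|^2=\lambda s_c^2$.

Let row $c$ of $W_1$ be $s_c^{1-L}w_c$, let $W_l=\operatorname{diag}(s_c)$ for $l\ge2$, and pad with zeros. Then $f_n=(1-\epsilon_n)e_{c(n)}$.

The wrong-class residuals vanish. To first order, the data term therefore depends only on the weights along the $C$ diagonal paths, and it does so linearly. The gradient in $(W_l)_{cc}$ is $\lambda s_c-\Omega_c/s_c=0$. The gradient in row $c$ of $W_1$ is $(\lambda s_c^{1-L}-\tau_cs_c^{L-1})w_c=0$. So the point is critical.

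Finally, $R\ge0$, and $RG^\top$ is $\lambda I_C$ padded with zeros. Hence $\|R\sigma(G^\top w)\|\le\|RG^\top w^+\|\le\lambda\|w\|$. ∎
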